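\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt,leftmargin=*}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bF}{\mathbf{F}}

\begin{document}

\title{A Short Proof of Linear Programming Duality\\
for a Mixed Singular/Continuous Control Problem\\ in Reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}.
Goreac, Li and Xu identify the value of a Cram\'er--Lundberg problem with
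dividends, capital injections and reinsurance with the values of a linear
program over measures and of its dual. We give a short, self-contained proof
of this duality. The claims have finite mean, and the premium is non-negative,
non-decreasing and Lipschitz in the reserve, with Lipschitz constant at most
the discount rate. The proof averages one elementary inequality over right
translations. It needs neither the general dynamic programming principle, nor
a derivative of the value function, nor an estimate of the mollification error
in the generator. The original statement requires a correction at negative
reserves, as a counterexample shows. We prove the corrected statement and, by
the same argument, determine the value of the programs as originally printed.

\medskip
\noindent\textbf{Keywords}. Dividends; capital injections; reinsurance;
occupation measures; duality.

\section{Preliminaries}
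\subsection{Introduction}

Consider an insurer who faces claims $C_i$ at the jump times $\tau_i$ of a
Poisson process $N$. The insurer chooses a retention $u$, cumulative dividends
$L$ and cumulative capital injections $I$. The reserve is
\[
X_t=x+\int_0^t p^{u_s}(X_s)\,ds-\sum_{i=1}^{N_t}u_{\tau_i}(C_i)-L_t+I_t .
\]
Each injected unit costs $k\ge1$, payments are discounted at rate $q>0$, and
activity stops at the bankruptcy time $\sigma$. The quantity of interest is
\[
V(x)=\sup_{(u,L,I)}\E\Big[\int_{[0,\sigma)}e^{-qs}(dL_s-k\,dI_s)\Big].
\]

For dividends with reinsurance, the Hamilton--Jacobi--Bellman (HJB) approach
was developed by Azcue and Muler \cite{AM}. The paper \cite{AGLW} allows
injections and optional bankruptcy, without reinsurance, and characterises the
value as the least absolutely continuous super-solution. Proportional
reinsurance is added in \cite{AKM}, using viscosity solutions.

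Linear programming replaces strategies by their occupation measures. For
diffusions, we refer to \cite{FV} for the approach by convex duality and to
\cite{BGQ} for the approach by regularisation of the value function. Singular
controls are treated in \cite{T,KS}, and piecewise deterministic processes in
\cite{CD}. For the model above, the no-gap result is Theorem~4.1 of Goreac, Li
and Xu \cite{GLX}, and it is the basis of their dual algorithm.

The only proof of that theorem known to us is the one in \cite{GLX}. It starts
from a dynamic programming principle at deterministic times, which is then
extended to the first claim. The principle gives a priori estimates for nearly
optimal strategies, and it shows that $V$ is an almost-everywhere
super-solution of an HJB inequality. This super-solution is mollified, the
error in the generator is estimated at suitably chosen points of
differentiability, and a constant is added to absorb the error.

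\medskip
\noindent\textbf{Contributions and relation to earlier work.}
We keep the frame of \cite{BGQ,GLX}: the linear program is squeezed between
occupation measures and smooth super-solutions. Both sides are obtained more
directly.
\begin{enumerate}
\item We average before we differentiate. Waiting for a short time gives a
linear inequality for $V$ which contains no derivative
(Proposition~\ref{PropWait}). Because the premium is non-decreasing, the right
translates of $V$ satisfy the same inequality, and so do their averages. A
smooth average is therefore \emph{exactly} dual feasible
(Proposition~\ref{PropSmooth}). This removes the HJB characterisation and the
error analysis. All that remains of dynamic programming is one restart, from
finitely many positions.
\item We stop the strategies so that the reserve stays in a bounded set. A
single pathwise inequality then gives all the mass and moment bounds required
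in \cite{GLX}, with the same constants (Proposition~\ref{PropOcc}).
\item As printed, \cite[Theorem 4.1]{GLX} is false in general
(Example~\ref{Ex}). Its primal program and its first dual formula leave out
the injections made at negative reserves. Theorem~\ref{Thm} proves the
statement with these injections restored. It also shows that the two printed
formulas give the value of a company that cannot be rescued from a deficit.
\end{enumerate}
Several ingredients are borrowed. The waiting inequality appears in \cite{GLX}
as a consequence of the dynamic programming principle, and the one-sided kernel
is also used there. Restarting with nearly optimal strategies from a grid is
classical, see \cite{AM}. The idea of mollifying a one-step inequality is due
to Krylov \cite{Kr}, see also \cite{JPR}. In our setting, monotonicity makes
his shaking of the coefficients unnecessary. The chain rule is written in the
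averaged form of Vol'pert \cite{Vo}.

\medskip
\noindent\textbf{Plan of the paper.}
Section~\ref{S2} sets out the model. Section~\ref{S3} constructs the smooth
super-solutions. Section~\ref{S4} contains the linear program, the duality
theorem and the counterexample. The propositions and the theorem are proved in
the Appendix. No result of \cite{GLX} is used.

\subsection{Notations and Standard Facts}

We write $\R_+=[0,\infty)$ and $y^+=\max\{y,0\}$. The total mass of a positive
measure $\mu$ is $|\mu|$. For a c\`adl\`ag process, $\Delta X_t=X_t-X_{t-}$.

The process $N$ has intensity $\lambda>0$. The claims $C_i\ge0$ are i.i.d.,
independent of $N$, with law $F$. The filtration $(\mathcal F_t)$ is the usual
augmentation of the one generated by the marked point process
$(\tau_i,C_i)_{i\ge1}$. A random field $H_s(z)$ is called predictable if it is
measurable for the product of the predictable and Borel $\sigma$-fields.
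Besides the chain rule for functions of finite variation, we use two textbook
facts (see \cite[Chapters 3 and 4]{Ky} and \cite[Chapter VIII]{Br}).
\begin{itemize}
\item \emph{Strong Markov property.} If $\theta$ is a bounded stopping time,
the claims arriving after $\theta$, with time counted from $\theta$, form a
copy of $(\tau_i,C_i)_{i\ge1}$ independent of $\mathcal F_\theta$.
\item \emph{Compensation formula.} If $H$ is predictable, then
$\E\sum_iH_{\tau_i}(C_i)=\lambda\,\E\int_0^\infty\!\int H_s(z)F(dz)\,ds$,
provided that the right-hand side converges absolutely.
\end{itemize}

\section{Description of the Problem}\label{S2}
\subsection{Assumptions}

Let $\cR$ be a non-empty family of Borel functions $u:\R_+\to\R_+$ with
$u(z)\le z$. This covers the general, proportional and excess-of-loss classes
of \cite{GLX}. We equip $\cR$ with the $\sigma$-field generated by the maps
$u\mapsto F(u^{-1}(B))$, with $B$ Borel. Given a Borel function
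$p:\R_+^2\to\R_+$, the premium rate is $p^u(y):=\int p(u(z),y^+)F(dz)$.

\begin{assumption}\label{Ass}
The law $F$ has finite mean, and $k\ge1$. There are constants $a\ge0$ and
$0<b\le q$ such that, for every $u\in\cR$, the function $p^u$ is
non-decreasing and $b$-Lipschitz, with $p^u(0)\le a$.
\end{assumption}

This assumption is in force from now on. We set $\beta:=\lambda+q$.

\begin{remark}
The hypotheses [A1$_p$] and [A2$_p$] of \cite{GLX} give these properties of
$p^u$, with $a=\|p\|_0$ and $b=[p]_1$ in the notation used there. The
constants in the linear program of \cite{GLX} presuppose $k>1$ and
$0<[p]_1<q$. We also allow $k=1$ and $b=q$. If the premium does not depend on
the reserve, any $b\in(0,q]$ can be used.
\end{remark}

\subsection{The Model and First Properties}

A strategy is a triple $\pi=(u,L,I)$. Here $u_s\in\cR$, and $u_s(z)$ is
predictable. The processes $L$ and $I$ are adapted, c\`adl\`ag and
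non-decreasing, with $L_{0-}=I_{0-}=0$ and
\begin{equation}\label{Integr}
\E\int_0^\infty e^{-bs}(L_s+I_s)\,ds<\infty .
\end{equation}
Since the drift is Lipschitz, the equation for $X$ in the Introduction has a
unique solution, path by path, with $X_{0-}=x\ge0$. Let
\[
Y_t:=X_{t-}-\sum_{i\ge1}u_t(C_i)\mathbf 1_{\{\tau_i=t\}},\qquad
\sigma:=\inf\{t\ge0:\ Y_t+\Delta I_t<0\}.
\]
Thus $Y_t$ is the reserve after a possible claim at time $t$ and before any
intervention, and $X_t=Y_t+\Delta I_t-\Delta L_t$. The strategy is
\emph{admissible} if $\Delta L_t\le Y_t+\Delta I_t$ for $t<\sigma$, and
$(L_t,I_t)=(L_{\sigma-},I_{\sigma-})$ for $t\ge\sigma$. In this case $X\ge0$
on $[0,\sigma)$ and, as $p^u\ge0$, bankruptcy can only occur at a claim.

We treat two problems at once. Fix
\[
D\in\{\R,\R_+\},
\]
the set of reserves at which capital may be injected. Let $\Pi_D(x)$ be the
set of admissible strategies such that $Y_t\in D$ for all $t<\sigma$, and put
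\[
v(x,\pi):=\E\int_{[0,\sigma)}e^{-qs}(dL_s-k\,dI_s),\qquad
V_D(x):=\sup_{\pi\in\Pi_D(x)}v(x,\pi),\qquad x\ge0 .
\]
Both integrals in $v$ have finite expectation, by \eqref{Integr}, Fubini's
theorem and $q\ge b$. The value function of \cite{GLX} is $V=V_\R$. For
$D=\R_+$, the first claim that exceeds the reserve causes bankruptcy.

\begin{proposition}\label{PropBasic}
Let $x\ge0$.
\begin{enumerate}
\item For $\pi\in\Pi_D(x)$ and every finite $t\le\sigma$,
\begin{equation}\label{Budget}
e^{-qt}X_{t-}+(q-b)\int_0^te^{-qs}X_s\,ds+\int_{[0,t)}e^{-qs}dL_s
\le x+\frac aq+\int_{[0,t)}e^{-qs}dI_s .
\end{equation}
\item For every $u\in\cR$, one has $x+p^u(0)/\beta\le V_D(x)\le x+a/q$.
\item For every $t\ge0$, one has $t\le V_D(x+t)-V_D(x)\le kt$.
\end{enumerate}
\end{proposition}

The short proof is in Section~\ref{A1}.

\section{Smooth Super-Solutions}\label{S3}

For $\phi\in C^1(\R)$, $u\in\cR$ and $y\ge0$, the generator is
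\[
\cL^u\phi(y):=p^u(y)\phi'(y)+\lambda\int\phi(y-u(z))F(dz)-\beta\phi(y).
\]
The dual feasible functions, or smooth super-solutions, form the set
\[
\bF_D:=\big\{\phi\in C^1(\R;\R_+):\ \phi'\ge1\text{ on }\R_+,\ \
\phi'\le k\text{ on }D,\ \
\cL^u\phi\le0\text{ on }\R_+\text{ for all }u\in\cR\big\}.
\]
Define $W:=V_D$ on $\R_+$. For $y<0$, define $W(y):=(V_D(0)+ky)^+$ if $D=\R$,
and $W(y):=0$ if $D=\R_+$. By Proposition~\ref{PropBasic}, the function $W$ is
non-negative, non-decreasing and zero near $-\infty$. Moreover, for $t\ge0$,
\begin{equation}\label{Incr}
W(y+t)-W(y)\ge t\quad(y\in\R_+),\qquad W(y+t)-W(y)\le kt\quad(y\in D).
\end{equation}
These two inequalities express the options of paying and of injecting. The
next one expresses the option of waiting.

\begin{proposition}\label{PropWait}
For $x\ge0$, $u\in\cR$, $0\le c\le p^u(x)$ and $t>0$,
\begin{equation}\label{Wait}
W(x)\ge e^{-\beta t}\,W(x+ct)
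+\frac\lambda\beta\big(1-e^{-\beta t}\big)\int W(x-u(z))F(dz).
\end{equation}
\end{proposition}

All three inequalities remain valid when the base point moves to the right.
They therefore pass to one-sided averages of $W$. Fix a $C^\infty$ probability
density $\rho$ on $\R$ supported in $[0,1]$.

\begin{proposition}\label{PropSmooth}
For every $h>0$, the function
\[
\phi_h(y):=\int_0^1W(y+hr)\rho(r)\,dr,\qquad y\in\R,
\]
belongs to $\bF_D$. It is of class $C^\infty$, its derivative is bounded, and
$V_D\le\phi_h\le V_D+kh$ on $\R_+$.
\end{proposition}

Both propositions are proved in Section~\ref{A2}.

\section{The Linear Program and Its Dual}\label{S4}
\subsection{Occupation Measures}

The constraints of \cite[Eq.~(8)]{GLX} involve the constants
\[
K':=\frac{2a+b}{(k-1)b},\qquad K:=K'+\frac ab=\frac{(k+1)a+b}{(k-1)b}.
\]
When $k=1$ or $q=b$, any bound below that involves a zero denominator is
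omitted.

\begin{definition}\label{DefTheta}
For $x\ge0$, let $\Theta_D(x)$ be the set of quadruples
$\gamma=(\gamma_0,\gamma_1,\gamma_2,\gamma_3)$ of finite positive measures
with the following properties. The measure $\gamma_0(ds_1,dy_1)$ is a
probability on $\R_+\times\R$. The measures $\gamma_1(ds_1,dy_1,dy_2,du)$,
$\gamma_2(dy_2)$ and $\gamma_3(dy_2)$ live on
$\R_+\times\R\times\R_+\times\cR$, on $\R_+$ and on $D$, respectively.
Furthermore:
\begin{enumerate}[label=(\roman*)]
\item $\int e^{-qs_1}y_1^+\,d\gamma_0\le x+K$;
\item $|\gamma_1|\le1/q$, the $(s_1,y_1)$-marginal of $\gamma_1$ is
$q^{-1}(1-e^{-qs_1})\gamma_0$, and $\int y_2\,d\gamma_1\le\frac{x+K}{q-b}$;
\item $|\gamma_2|\le x+K$;
\item $|\gamma_3|\le K'$;
\item for every $\phi\in C^1(\R)$ of linear growth, the integrals below exist
and
\begin{equation}\label{Balance}
\int e^{-qs_1}\phi(y_1)\,d\gamma_0=\phi(x)+\int\cL^u\phi(y_2)\,d\gamma_1
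+\int\phi'\,d\gamma_3-\int\phi'\,d\gamma_2 .
\end{equation}
\end{enumerate}
The gain of $\gamma$ is $J(\gamma):=|\gamma_2|-k|\gamma_3|$.
\end{definition}

In \cite{GLX}, the measures $\gamma_1,\gamma_2,\gamma_3$ carry further
coordinates, which enter neither the constraints nor the gain. They can be
removed by taking marginals and restored by taking products with Dirac masses.
The value of the program is the same.

\begin{proposition}\label{PropOcc}
Let $x\ge0$, and let $\pi\in\Pi_D(x)$ satisfy $v(x,\pi)>x-1$. There is a
sequence $\gamma^n\in\Theta_D(x)$ such that $J(\gamma^n)\to v(x,\pi)$ and each
$\gamma^n$ also satisfies \eqref{Balance} for every $\phi\in\bF_D$.
\end{proposition}

The last property is needed because functions in $\bF_D$ may grow faster than
linearly at $-\infty$. The construction is given in Section~\ref{A3}.

\subsection{The Duality Theorem}

The primal and dual values are
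\[
\Lambda_D(x):=\sup_{\gamma\in\Theta_D(x)}J(\gamma),\qquad
\Lambda_D^*(x):=\inf_{\phi\in\bF_D}\phi(x).
\]

\begin{theorem}\label{Thm}
Under Assumption~\ref{Ass}, for $D=\R$ and for $D=\R_+$,
\[
V_D(x)=\Lambda_D(x)=\Lambda^*_D(x),\qquad x\ge0 .
\]
The infimum $\Lambda_D^*(x)$ does not change if it is restricted to functions
of linear growth.
\end{theorem}

See Section~\ref{A4} for the proof. By Proposition~\ref{PropBasic}, the common
value is positive on $\R_+$ as soon as $p^u(0)>0$ for some $u\in\cR$.

\begin{remark}\label{RemCompare}
Theorem 4.1 of \cite{GLX} asserts that four quantities are equal. Two of them
are the value function $V_\R$ and the second dual formula
\cite[Eq.~(10)]{GLX}, which is $\Lambda^*_\R$. The other two, read literally,
belong to the case $D=\R_+$. Indeed, the primal program confines the variable
$y_2$ of $\gamma_3$ to $\R_+$, so its value is $\Lambda_{\R_+}$. The first dual
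formula \cite[Eq.~(9)]{GLX} is the infimum over the functions of linear growth
in $\bF_{\R_+}$.

By Theorem~\ref{Thm}, the four printed quantities are equal in pairs. The
example below shows that the two pairs can differ. To repair the statement,
let $y_2$ range over $\R$ in $\gamma_3$, and accordingly require $\phi'\le k$
on all of $\R$ in the first dual formula. All four quantities then equal $V$,
by the case $D=\R$ of Theorem~\ref{Thm}. This appears to be the intended
meaning, since the formula for the occupation measure $\gamma_3$ in \cite{GLX}
charges negative values of $y_2$ whenever a deficit is covered.
\end{remark}

\begin{example}\label{Ex}
Take no reinsurance, $\cR=\{\mathrm{id}\}$, and
\[
C_i\equiv1,\qquad \lambda=1,\qquad q=5,\qquad k=2,\qquad p(z,y)=18+y .
\]
The hypotheses of \cite{GLX} hold, with $\|p\|_0=18$ and $[p]_1=1<q$. Starting
from $x=0$, the strategy $L_t=18t$, $I_t=N_t$ keeps the reserve at $0$ for
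ever. Hence $V(0)\ge(18-2)/5=16/5$.

Now choose $\chi\in C^1(\R;[0,1])$ with $\chi=0$ on $(-\infty,-1/2]$ and
$\chi=1$ on $\R_+$. The function $\phi(y):=\chi(y)(3+y)$ is non-negative and of
linear growth, and $\phi'=1$ on $\R_+$. For $y\ge0$,
\[
\cL^{\mathrm{id}}\phi(y)=18+y+\phi(y-1)-6(3+y)=\phi(y-1)-5y\le0 .
\]
Indeed, $\phi(y-1)=0$ for $y\le1/2$, and $\phi(y-1)\le2+y\le5y$ for $y\ge1/2$.
Thus $\phi\in\bF_{\R_+}$, and
\[
\Lambda_{\R_+}(0)=\Lambda^*_{\R_+}(0)\le\phi(0)=3<16/5\le V(0).
\]
\end{example}

\section*{Conclusions}

Under Assumption~\ref{Ass}, the one-sided averages of the value function form
a minimising family for the dual program. Their error is at most $kh$,
uniformly in the initial reserve. The exact feasibility of these averages
relies on the premium being non-decreasing in the reserve. The dual algorithm
of \cite{GLX} is built on the class $\bF_\R$, which is the correct class when
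deficits may be covered. The matching primal program must allow the injection
measure to charge negative reserves.

\section{Appendix}

\subsection{Proof of Proposition \ref{PropBasic}}\label{A1}

\begin{proof}
1. Apply the product rule to $e^{-qs}X_s$ on $[0,t)$, discard the claims, and
use $p^u(y)\le a+by$ for $y\ge0$.

2. The first two terms of \eqref{Budget} are non-negative. Take
$t=n\wedge\sigma$, let $n\to\infty$ and use $k\ge1$ to get the upper bound. For
the lower bound, keep the retention $u$, pay $x$ at once, pay the premium
$p^u(0)$ until $\tau_1$, and do nothing afterwards.

3. Adding a dividend $t$ at time $0$ maps $\Pi_D(x)$ into $\Pi_D(x+t)$ and
raises the gain by $t$. Adding an injection $t$ at time $0$ maps $\Pi_D(x+t)$
into $\Pi_D(x)$ and lowers the gain by $kt$.
\end{proof}

\subsection{Proofs of Propositions \ref{PropWait} and \ref{PropSmooth}}
\label{A2}

\begin{proof}[Proof of Proposition \ref{PropWait}]
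Let $\theta:=t\wedge\tau_1$. Use the retention $u$ on $[0,\theta]$, with no
dividend or injection before $\theta$. The resulting reserve $Y:=Y_\theta$ is
bounded above by a constant, by Gronwall's lemma. So, for a fixed
$\varepsilon>0$, the least multiple $Z$ of $\varepsilon$ with $Z\ge Y^+$ takes
finitely many values. For each such value $z$, choose $\pi^z\in\Pi_D(z)$ with
$v(z,\pi^z)\ge V_D(z)-\varepsilon$.

On the event $A:=\{W(Y)>0\}$, the variable $Y$ is bounded and lies in $D$, and
\[
W(Y)=V_D(Y^+)-k(Y^+-Y).
\]
On $A$, inject $Z-Y$ at time $\theta$ and then run $\pi^Z$ on the subsequent
claims. Outside $A$, keep the retention $u$ and never pay or inject. This
defines a strategy in $\Pi_D(x)$. Condition \eqref{Integr} holds because the
added injection is bounded and only finitely many $\pi^z$ are used. The strong
Markov property, together with $V_D(Z)\ge V_D(Y^+)$ and
$Z-Y^+\le\varepsilon$, gives
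\[
W(x)\ge\E\big[\mathbf 1_Ae^{-q\theta}\big(V_D(Z)-\varepsilon-k(Z-Y)\big)\big]
\ge\E\big[e^{-q\theta}W(Y)\big]-(k+1)\varepsilon .
\]
Letting $\varepsilon\to0$, we obtain $W(x)\ge\E[e^{-q\theta}W(Y)]$.

Before $\theta$ the reserve grows at rate at least $p^u(x)\ge c$. Hence
$Y\ge x+ct$ on $\{\tau_1>t\}$, and $Y\ge x-u(C_1)$ on $\{\tau_1\le t\}$. Since
$W$ is non-decreasing, and $\tau_1$ is exponential with parameter $\lambda$
and independent of $C_1$, inequality \eqref{Wait} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropSmooth}]
The function $\phi_h$ is smooth, non-negative and zero near $-\infty$. By
\eqref{Incr}, it lies between $V_D$ and $V_D+kh$ on $\R_+$. It also inherits
\eqref{Incr}, because $\R_+$ and $D$ are stable under right translations. Thus
$\phi_h'\ge1$ on $\R_+$ and $\phi'_h\le k$ on $D$. In particular, $\phi_h'$ is
bounded on $\R$.

Fix $x\ge0$ and $u\in\cR$, and let $c:=p^u(x)$. For $r\in[0,1]$ we have
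$c\le p^u(x+hr)$, so \eqref{Wait} holds at $x+hr$ with this same $c$.
Integration against $\rho(r)\,dr$ yields
\[
\phi_h(x)\ge e^{-\beta t}\phi_h(x+ct)
+\frac\lambda\beta\big(1-e^{-\beta t}\big)\int\phi_h(x-u(z))F(dz),
\qquad t>0 .
\]
At $t=0$ the right-hand side equals $\phi_h(x)$, and its derivative in $t$
equals $\cL^u\phi_h(x)$. Therefore $\cL^u\phi_h(x)\le0$.
\end{proof}

\subsection{Proof of Proposition \ref{PropOcc}}\label{A3}

\begin{proof}
For $n\ge1$, let $\theta=\theta_n:=n\wedge\sigma\wedge\inf\{t:I_t\ge n\}$. On
$[0,\theta)$ we have $I<n$ and $Y\ge-\Delta I\ge-n$. By \eqref{Budget}, the
processes $X$, $Y$, $L$ and $I$ are then bounded on $[0,\theta)$ by a
deterministic constant. Define $\gamma=\gamma^n$ as follows. The measure
$\gamma_0$ is the law of $(\theta,Y_\theta)$ and, for measurable $g\ge0$,
\begin{align*}
\int g\,d\gamma_1&:=\E\int_0^\theta e^{-qs}g(\theta,Y_\theta,X_s,u_s)\,ds,\\
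\int g\,d\gamma_2&:=\E\int_{[0,\theta)}e^{-qs}
\int_0^1g(X_s+r\Delta L_s)\,dr\,dL_s,\\
\int g\,d\gamma_3&:=\E\int_{[0,\theta)}e^{-qs}
\int_0^1g(Y_s+r\Delta I_s)\,dr\,dI_s .
\end{align*}
These measures are finite. They live on the required spaces, since $X_s\ge0$
and $Y_s\in D$ for $s<\sigma$. The intervals $[0,\theta_n)$ increase to
$[0,\sigma)$, so monotone convergence for each of the two masses gives
$J(\gamma^n)\to v(x,\pi)$. We keep only those $n$, all but finitely many, for
which $J(\gamma^n)\ge x-1$.

\smallskip
\emph{The identity \eqref{Balance}.} Split each jump of $X$ into a claim, an
injection and a dividend:
\[
X_{s-}\ \longrightarrow\ Y_s\ \longrightarrow\
Y_s+\Delta I_s=X_s+\Delta L_s\ \longrightarrow\ X_s .
\]
At time $\theta$, count the claim only. For $\phi\in C^1(\R)$, the chain rule
reads
\begin{align*}
e^{-q\theta}\phi(Y_\theta)=\phi(x)
&+\int_0^\theta e^{-qs}(p^{u_s}\phi'-q\phi)(X_s)\,ds
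+\sum_{\tau_i\le\theta}e^{-q\tau_i}
\big(\phi(Y_{\tau_i})-\phi(X_{\tau_i-})\big)\\
&+\int_{[0,\theta)}e^{-qs}\int_0^1\phi'(Y_s+r\Delta I_s)\,dr\,dI_s\\
&-\int_{[0,\theta)}e^{-qs}\int_0^1\phi'(X_s+r\Delta L_s)\,dr\,dL_s .
\end{align*}
The three integrals are bounded random variables. To obtain \eqref{Balance},
take expectations and apply the compensation formula to
\[
H_s(z):=\mathbf 1_{\{s\le\theta\}}e^{-qs}
\big(\phi(X_{s-}-u_s(z))-\phi(X_{s-})\big).
\]
This is legitimate if $\int|\phi(y-u(z))|F(dz)$ is bounded for $y$ in compact
subsets of $\R_+$, uniformly in $u$. If $\phi$ has linear growth, the bound
follows from the finite mean of $F$. If $\phi\in\bF_D$, the integral is at
most $\beta\phi(y)/\lambda$, because $\cL^u\phi(y)\le0$ and
$p^u(y)\phi'(y)\ge0$.

\smallskip
\emph{Conditions \textup{(i)--(iv)}.} The mass bound and the marginal in (ii)
follow from $\int_0^\theta e^{-qs}ds=(1-e^{-q\theta})/q$. If $k=1$, nothing
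else is required. Let $k>1$, and take expectations in \eqref{Budget} at
$t=\theta$. Since $Y_\theta^+\le X_{\theta-}$ and $q\ge b$,
\begin{equation}\label{Mean}
\int e^{-qs_1}y_1^+\,d\gamma_0+(q-b)\int y_2\,d\gamma_1+|\gamma_2|
\le x+\frac ab+|\gamma_3| .
\end{equation}
Each term on the left is non-negative, and $|\gamma_2|\ge x-1+k|\gamma_3|$ by
the choice of $n$. Hence $(k-1)|\gamma_3|\le1+a/b$, which implies (iv). The
right-hand side of \eqref{Mean} is therefore at most $x+K$. This gives (i),
(iii) and the last part of (ii).
\end{proof}

\subsection{Proof of Theorem \ref{Thm}}\label{A4}

\begin{proof}
Suppose that $\phi\in\bF_D$ and $\gamma\in\Theta_D(x)$ satisfy
\eqref{Balance}. We have $\phi\ge0$ on $\R$, $\cL^u\phi\le0$ and $\phi'\ge1$ on
$\R_+$, and $\phi'\le k$ on $D$. Thus $0\le\phi(x)+k|\gamma_3|-|\gamma_2|$,
that is,
\begin{equation}\label{Weak}
J(\gamma)\le\phi(x).
\end{equation}

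Since $V_D(x)\ge x$, the supremum defining $V_D(x)$ can be restricted to
strategies with $v(x,\pi)>x-1$. Proposition~\ref{PropOcc} then gives
$V_D(x)\le\Lambda_D(x)$. Combined with \eqref{Weak}, it also gives
$V_D(x)\le\Lambda_D^*(x)$.

Conversely, the function $\phi_h$ of Proposition~\ref{PropSmooth} belongs to
$\bF_D$ and has linear growth. So \eqref{Weak} holds for $\phi_h$ and every
$\gamma\in\Theta_D(x)$, and
\[
\max\{\Lambda_D(x),\Lambda_D^*(x)\}\le\phi_h(x)\le V_D(x)+kh .
\]
Letting $h\to0$ proves the two equalities. It also shows that the infimum is
approached by functions of linear growth.
\end{proof}

\end{document}
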